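\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\title[The Optimal Depth of GNNs for Convex Quadratic Programs]{The Optimal Depth of Graph Neural Networks of Every Order for Convex Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Graph neural networks (GNNs) can represent the feasibility, optimal value and optimal solution of convex quadratic programs (QPs). They are used in the hope that a few learned layers can replace the many iterations that ill-conditioning forces on classical methods. Without inequality constraints this is possible: second-order GNNs need only logarithmically many layers in the condition number $\kappa$. We prove that the constraint $x\geq0$ removes this gain at every level of the Weisfeiler--Leman hierarchy. For each fixed order $k$, $\Theta(\sqrt\kappa\log(1/\epsilon))$ layers are necessary and sufficient to predict the optimal value or solution with relative error $\epsilon$. Likewise, $\Theta(1/\epsilon)$ layers are necessary and sufficient to decide feasibility with margin $\epsilon$. The lower bounds are unconditional and hold on instances of polynomial size. They allow unlimited width, global communication, arbitrary update functions, and networks tailored to the data distribution. In the worst case, therefore, a GNN of order $k$ saves at most a factor $O(\log 2k)$ in depth over an unrolled accelerated gradient method.
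\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\textbf{Quadratic programs (QPs)} often have to be solved under a tight time budget. Gradient-based solvers have cheap iterations, but they need about $\sqrt\kappa\log(1/\epsilon)$ of them to reach accuracy $\epsilon$ when the Hessian has condition number $\kappa$. Learned solvers try to shorten this sequential computation, by predicting either the answer or a good configuration for a classical method.

\paragraph{\textbf{GNNs.}} A QP is a weighted graph on its variables and constraints, so graph neural networks (GNNs) are natural predictors. Chen, Chen, Liu, Wang and Yin \cite{source}, extending work on linear programs \cite{lp}, proved that message-passing GNNs approximate the feasibility, optimal value and optimal solution of convex QPs on every data distribution. Their proof does not bound the size of the network, and they list this as an open direction. Higher-order GNNs \cite{morris,maron} store a state for each $k$-tuple of nodes. They are the standard remedy when message passing is too weak, for instance for branching \cite{branch} and semidefinite programming \cite{sdp}.

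\paragraph{\textbf{Depth.}} The sequential cost of a GNN is its number of layers. Upper bounds come from simulating first-order or interior-point methods \cite{yang,qcm,qm}, or general algorithms \cite{rg}. They show that a GNN can keep pace with a classical solver. There is reason to expect more. One second-order layer can multiply two matrices, so a linear system can be solved in about $\log\kappa$ layers. This leads to the question:
\begin{equation}\label{eq:question}
\begin{aligned}
&\textit{Can a GNN of some order solve ill-conditioned constrained QPs}\\
&\textit{in substantially fewer layers than accelerated gradient descent?}
\end{aligned}
\end{equation}

The known lower bounds do not answer \eqref{eq:question}. Oracle bounds \cite{ny,nesterov} hide the matrix from the algorithm, whereas a GNN reads every entry. Bounds based on locality or bandwidth \cite{loukas} do not apply to wide networks in which all nodes communicate. Round lower bounds for the Weisfeiler--Leman (WL) test \cite{furer,bn} do apply to such networks, and they are built on the parity constructions of Cai, F\"urer and Immerman \cite{cfi}. But in the usual convex relaxation of a parity computation, the error bound doubles at every stage. This route suggests a lower bound that is only logarithmic in $\kappa/\epsilon$.

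The closest idea that we know for preventing such doubling comes from no-signaling proofs. Kalai, Raz and Rothblum \cite{krr} encode each stage of a computation by a low-degree polynomial and condition on random evaluations being correct. Kalai, Raz and Regev \cite{krreg} derived conditional hardness results for linear programming from their work. We borrow this idea, along with the random-evaluation step of interactive proofs \cite{gkr}. Our construction loses only a constant factor in the condition number, has an explicit optimal solution, and cannot be shortcut by the WL test.

\paragraph{\textbf{Contributions.}} We answer \eqref{eq:question} in the negative.
\begin{itemize}
\item (Optimal value and solution). For every fixed order, the depth needed for strongly convex QPs with the constraint $x\ge0$ is $\Theta(\sqrt\kappa\log(1/\epsilon))$.
\item (Feasibility). For every fixed order, the depth needed to decide feasibility of $Ax=b$, $x\geq0$ with margin $\epsilon$ is $\Theta(1/\epsilon)$.
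\item (The role of inequalities). Without $x\ge0$, order two needs only $O(\log\kappa+\log\log(1/\epsilon))$ layers. Sign constraints thus increase the required depth exponentially.
\end{itemize}
The upper bounds are classical. The new results are the lower bounds.

\section{Preliminaries}\label{sec:pre}

We consider linearly constrained QPs (LCQPs) of the form
\begin{equation}\label{eq:qp}
\min_{x\in\bR^n}\ \tfrac12x^\top Qx+c^\top x,\qquad\text{s.t. } Ax=b,\ x\geq0 .
\end{equation}
Unmarked norms are Euclidean or spectral. We write $\Phi_{\rm obj}$ and $\Phi_{\rm sol}$ for the optimal value and the optimal solution.

\paragraph{\textbf{Graph representation.}} We use the LCQP-graph of \cite{source}. It has one node per variable, carrying $c_j$ and the bounds, and one node per constraint, carrying $b_i$ and the constraint type. The edge weights are the entries of $A$ and $Q$. Let $N$ be the set of nodes. The \emph{atomic type} $\operatorname{atp}(\bi)$ of a tuple of nodes lists their features, the equalities among them, and all weights between them, including zeros and loops.

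\paragraph{\textbf{GNNs of order $k$.}} We use a permissive definition, since our aim is a lower bound.

\begin{definition}[Spaces of GNNs]\label{def:gnn}
A GNN of order $k$ with $L$ layers computes, for $\bi\in N^k$,
\[
h^0(\bi)=f_0(\operatorname{atp}(\bi)),\qquad
h^l(\bi)=f_l\Big(\{\!\!\{(\operatorname{atp}(\bi\bj),H^{l-1}(\bi\bj)):\bj\in N^k\}\!\!\}\Big),\quad 1\le l\le L .
\]
Here $\{\!\!\{\cdot\}\!\!\}$ denotes a multiset, and $H^{l-1}(\bi\bj)$ lists the states $h^{l-1}$ of all $(2k)^k$ tuples of length $k$ formed from the entries of $\bi\bj$. A graph-level output is a function of the multiset of final states. A node-level output at $j$ is a function of this multiset and of $h^L(j,\dots,j)$. All functions and state spaces are arbitrary.
\end{definition}

Order one contains the GNNs of \cite{source}, also with virtual nodes or global attention. Order $k$ contains the $k$-dimensional WL test and its folklore version. Order two can multiply matrices stored in its pair states.

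\begin{definition}[Problem classes]
The class $\mathcal Q_\kappa$ consists of the problems \eqref{eq:qp}, of any dimension, with no equality constraints and $I\preceq Q\preceq\kappa I$. The class $\mathcal L_\epsilon$ consists of the systems $Ax=b$, $x\geq0$ with $\|A\|\le1$ that either have a solution of norm at most $1$, or satisfy $\|Ax-b\|\geq\epsilon$ for all $x\geq0$.
\end{definition}

\begin{definition}[Required depth]
Let $D_k^{\rm obj}(\kappa,\epsilon)$ be the least $L$ with the following property. For every distribution on problems of one size in $\mathcal Q_\kappa$, some GNN $F$ of order $k$ with $L$ layers satisfies $|F-\Phi_{\rm obj}|\le\epsilon|\Phi_{\rm obj}|$ with probability greater than $1/2$. Define $D_k^{\rm sol}(\kappa,\epsilon)$ in the same way using $\|F-\Phi_{\rm sol}\|\le\epsilon\|\Phi_{\rm sol}\|$. Define $D_k^{\rm feas}(\epsilon)$ using correct classification of feasibility on $\mathcal L_\epsilon$.
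\end{definition}

As in \cite{source}, the network may depend on the distribution.

\section{The optimal depth for convex LCQPs}\label{sec:main}

Throughout, $C$ and $\kappa_0$ are sufficiently large absolute constants.

\begin{theorem}\label{thm:qp}
Let $k\geq1$, $L\geq0$ and $\kappa\geq\kappa_0$, and put
\[
\epsilon_L=\frac13\exp\Big(-\frac{C(L+2)\log 2k}{\sqrt\kappa}\Big).
\]
There are $G,G',G''\in\mathcal Q_\kappa$, each with at most $(L+1)\kappa^{Ck^2}$ variables, such that $G$ and $G'$ have the same matrix $Q$ and the following hold for all GNNs of order $k$ with $L$ layers.
\begin{enumerate}
\item Every graph-level output is the same on $G$ and $G'$. As an estimate of $\Phi_{\rm obj}$, it has relative error at least $\epsilon_L$ on one of them.
\item Every node-level output $F$ satisfies $\|F(G'')-\Phi_{\rm sol}(G'')\|\geq\epsilon_L\|\Phi_{\rm sol}(G'')\|$.
\end{enumerate}
\end{theorem}

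The instances are chosen before the network, so training on them does not help. Feasibility behaves similarly.

\begin{theorem}\label{thm:feas}
Let $k\geq1$, $L\geq0$ and $\epsilon=1/(C(L+2)\log2k)$. The class $\mathcal L_\epsilon$ contains a feasible and an infeasible system of the same size, at most $\epsilon^{-Ck^2}$, on which every GNN of order $k$ with $L$ layers has the same graph-level output.
\end{theorem}

Unrolling the accelerated projected gradient method gives matching upper bounds.

\begin{corollary}\label{cor:tight}
For $k\geq1$, $\kappa\geq\kappa_0$ and $0<\epsilon\leq1/10$,
\begin{gather*}
\frac{\sqrt\kappa\log(1/\epsilon)}{2C\log2k}-2\ \le\ D_k^{\rm obj}(\kappa,\epsilon),\ D_k^{\rm sol}(\kappa,\epsilon)\ \le\ C\sqrt\kappa\log(1/\epsilon),\\
\frac1{C\epsilon\log2k}-2\ \le\ D_k^{\rm feas}(\epsilon)\ \le\ \frac C\epsilon .
\end{gather*}
Each upper bound is attained on the whole class by one message-passing GNN of constant width.
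\end{corollary}

The next proposition shows that the lower bound is due to the sign constraints.

\begin{proposition}\label{prop:linear}
If the constraint $x\geq0$ is dropped from $\mathcal Q_\kappa$, then for $\epsilon\le1/10$ a GNN of order two with $O(\log\kappa+\log\log(1/\epsilon))$ layers computes $\Phi_{\rm obj}$ and $\Phi_{\rm sol}$ with relative error $\epsilon$.
\end{proposition}

The proofs are in Appendix~\ref{app:main}. We first describe the idea informally.

\paragraph{\textbf{An illustration.}} Nesterov's worst-case quadratic \cite{nesterov} passes a signal along a chain and loses a fraction of order $1/\sqrt\kappa$ at each stage. The chain is linear, so repeated squaring crosses it quickly. We need a chain with the same small loss that no GNN can shortcut.

\emph{(Observation I).} Let stage $t$ carry a quadratic form $S_t$ over a finite field, with $S_1=0$ and $S_{t+1}(y)=\sum_{i=1}^6S_t(B_iy)$. Every form is zero, but only the source of the chain marks which field element is zero. An evaluation of $S_{t+1}$ corresponds to a rank-one matrix, and its rank at least doubles each time it is traced back one stage. A tuple of $k$ nodes sees only rank $O(k)$ in each stage. So knowledge of the zero advances by only $O(\log 2k)$ stages per layer.

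\emph{(Observation II).} A nonzero quadratic polynomial rarely vanishes. A wrong value at stage $t+1$ is therefore seldom accompanied by a correct random value at stage $t$. With a window of $w$ past evaluations, the undetected error is $2^{-\Omega(w)}$. This argument compares nonnegative masses, and it is where $x\geq0$ is used.

\emph{(Observation III).} Sliding the window changes only a constant number of field elements. The operators linking consecutive stages thus have constant norm, however long the window is. This gives the tight dependence on $\kappa$.

\section{The hard instances}\label{sec:hard}

Fix $k$, and let
\[
q=11,\quad\bF=\bF_q,\quad\rho=\tfrac2{q-2}=\tfrac29,\quad R=14k,\quad D=R(R+1),\quad d=13D .
\]
Let $E=\bF^d$, and write $y^{(1)}$ for the first coordinate of $y\in E$. Let $\Delta=O(\log2k)$ be the least integer with $2^\Delta>D$. We need a consequence of the existence of lossless dimension expanders (see \cite{grx}).

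\begin{lemma}\label{lem:expand}
There are $B_1,\dots,B_6\in\bF^{d\times d}$ such that $\Gamma(M)=\sum_iB_iMB_i^\top$ satisfies $\rk\Gamma(M)\geq2\rk M$ for every symmetric $M$ of rank at most $D$.
\end{lemma}

\subsection{A chain with small loss}

Fix a window length $w\geq2$. The variables form local tables, as in the Sherali--Adams relaxation \cite{sa}.

A \emph{cell} is a tuple $a=(z_1,\dots,z_{w-1},u,y)\in E^{w+1}$. A \emph{label} is a tuple $e=(h_1,\dots,h_{w-1},g)$, where $h_i\in\bF$ and $g$ is a polynomial of degree at most two in $\lambda\in\bF^6$. The labels form a vector space of dimension $w+27$. Let $\tr g$ be the sum of the coefficients of $\lambda_1^2,\dots,\lambda_6^2$. With $u_\lambda=u+\sum_i\lambda_iB_iy$, define the earlier and later \emph{windows}
\begin{align*}
z^-(a,\lambda)&=(z_1,\dots,z_{w-1},u_\lambda),&\sigma^-(e,\lambda)&=(h_1,\dots,h_{w-1},g(\lambda)),\\
z^+(a,\lambda)&=(z_2,\dots,z_{w-1},u_\lambda,y),&\sigma^+(e,\lambda)&=(h_2,\dots,h_{w-1},g(\lambda),\tr g).
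\end{align*}

Let $\mathcal X$ be the space of real functions $x(a,e)$, and $\mathcal Y$ the space of real functions $\varphi(z,\sigma)$ on $E^w\times\bF^w$. Their inner products are $\bE_a\sum_exx'$ and $\bE_z\sum_\sigma\varphi\varphi'$, where all expectations are uniform. These are constant multiples of the Euclidean inner products, so passing to orthonormal coordinates only rescales the data. Define $P_\pm:\mathcal X\to\mathcal Y$ through their adjoints:
\[
(P_\pm^*\varphi)(a,e)=\bE_\lambda\,\varphi\big(z^\pm(a,\lambda),\sigma^\pm(e,\lambda)\big).
\]

We regard functions on $\bF^w$ as elements of $\mathcal Y$ that do not depend on $z$, and $*$ denotes convolution in $\sigma$. Let $\zeta\in\mathcal X$ be the indicator of $e=0$, and $\delta\in\mathcal Y$ the indicator of $\sigma=0$. Put
\[
\chi_i(\sigma)=\mathbb I[\sigma_i=\dots=\sigma_{w-1}=0,\ \sigma_w\neq0],\qquad
\beta=\sum_{i=1}^w\rho^i\chi_i,\qquad\psi=\delta-\beta ,
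\]
where $\chi_w=\mathbb I[\sigma_w\ne0]$. The function $\psi$ will be our dual certificate.

\begin{lemma}\label{lem:cert}
The following hold.
\begin{enumerate}
\item $P_\pm\zeta=\delta$, $P_\pm^*\one=\one$ and $\|P_\pm\|^2\leq q^{27}$.
\item $\psi$ is even, $\psi(0)=1$, $\|\psi\|^2\leq3$ and $\sum_\sigma|\psi(\sigma)|\leq5\rho^{1-w}$.
\item At every $(a,e)$ with $e\neq0$, we have $P_-^*\psi\leq\min\{0,\ \rho^w-P_+^*\beta\}$.
\end{enumerate}
\end{lemma}

All our instances have variables $x=(x_1,\dots,x_T)\in\mathcal X^T$ with $x\geq0$. We call $t$ the \emph{stage}. For $\tau\in\{0,1\}$, let $m_\tau\in\mathcal X$ be the indicator of
\[
y^{(1)}\neq0\quad\text{and}\quad\tr g=\tau\,(y^{(1)})^2 .
\]

\paragraph{\textbf{The quadratic programs.}} Let $0<\eta\leq1/100$ and $\theta=1-3\eta$. Take $w$ minimal with $\rho^w\leq\eta$, and write $Y\varphi=\theta\varphi+\eta\,\psi*\varphi$. Define
\begin{equation}\label{eq:obj}
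f(x)=\frac{\eta^2}2\|x\|^2+\frac12\sum_{t=1}^{T-1}\|P_-x_{t+1}-YP_+x_t\|^2-\eta\langle\psi,P_-x_1\rangle+\sum_{t=1}^T\ell_t\langle\one,x_t\rangle,
\end{equation}
where
\[
\ell_t=\eta\theta^{t-1}\big(1-\theta^2-\eta\theta(1+\|\psi\|^2)\big)\quad(t<T),\qquad\ell_T=\eta\theta^{T-1}(1-\eta\theta).
\]
Let $\mathsf{QP}$ be the problem of minimizing $f$ over $x\geq0$. Let $\mathsf{QP}_\tau$ be the same problem with objective $f(x)-\ell_T\langle m_\tau,x_T\rangle$.

\begin{proposition}\label{prop:opt}
The Hessian of $f$ has spectrum in $[\eta^2,\Lambda]$, where $\Lambda=50q^{27}$. Both $\mathsf{QP}$ and $\mathsf{QP}_1$ have the optimal solution $x_t^*=\theta^t\zeta$ and the same optimal value $f^*\in[-\eta/2,0)$. The optimal value of $\mathsf{QP}_0$ is at most $f^*-0.9\,\eta\theta^{2T}$.
\end{proposition}

\paragraph{\textbf{The linear systems.}} Take $w\geq2$ minimal with $T(\rho\sqrt q)^w\leq1/2$, which is possible because $\rho\sqrt q<1$. Let $\mathsf{LP}_\tau$ be the system
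\begin{equation}\label{eq:lp}
P_-x_1=\delta,\qquad P_-x_{t+1}-P_+x_t=0\quad(1\leq t<T),\qquad x\geq0,
\end{equation}
in which the variables of stage $T$ outside the support of $m_\tau$ are deleted. We number the groups of equations $t=0,\dots,T-1$.

\begin{proposition}\label{prop:lp}
$\mathsf{LP}_0$ has a solution of norm at most $\sqrt{2T}$. In $\mathsf{LP}_1$, every $x\geq0$ leaves a residual of norm at least $1/(6\sqrt T)$.
\end{proposition}

\subsection{GNNs cannot shortcut the chain}

\begin{proposition}\label{prop:wl}
Consider any GNN of order $k$ with $L$ layers, and let $t_0=(L+2)\Delta$.
\begin{enumerate}
\item If $T\geq t_0$, its graph-level output is the same on $\mathsf{QP}_0$ and $\mathsf{QP}_1$. It is also the same on $\mathsf{LP}_0$ and $\mathsf{LP}_1$.
\item Let $t_0\leq t<T-\Delta$, and let $a$ be a cell with $y\neq0$. There is a label $e\neq0$ such that the node-level output on $\mathsf{QP}$ is the same at the variables $x_t(a,0)$ and $x_t(a,e)$.
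\end{enumerate}
\end{proposition}

The statements of this section are proved in Appendix~\ref{app:hard}.

\subsection{Discussion of the scope}

\paragraph{\textbf{Learned preconditioners.}} A GNN of order two can invert a matrix stored in its pair states in $O(\log n)$ layers. It computes the first $n$ powers by doubling, takes their traces, and applies the Cayley--Hamilton theorem \cite{csanky}. Consider a solver whose iterations each consist of a bounded number of such inversions and GNN layers of fixed order. By Theorem~\ref{thm:qp}, it needs $\Omega(\sqrt\kappa/\log\kappa)$ iterations to reach relative error $1/10$.

\paragraph{\textbf{Dependence on the dimension.}} For relative error $1/10$, the instances have $n\le\kappa^{O(k^2)}$ variables. For fixed $k$, the required depth is thus polynomial in $n$. Our constants are very large, and the results should be read as asymptotic.

\paragraph{\textbf{Node identifiers.}} The lower bounds concern networks that see only the LCQP-graph. If the nodes have distinct identifiers, an order-two readout receives the entire instance, and an unrestricted function can then solve it. So no such bound holds for random node features unless the update functions are restricted. However, a network whose output is continuous in $c$ also fails on a neighborhood of the hard QP, and this neighborhood contains problems with distinct node features.

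\section{Conclusions and future directions}

We determined the depth that GNNs of any fixed order need for the three prediction tasks of \cite{source} on the classes $\mathcal Q_\kappa$ and $\mathcal L_\epsilon$. Higher order gives an exponential saving for linear systems, but at most a factor $O(\log2k)$ once sign constraints are present. We do not know whether this factor can be removed, or what the best bound is in terms of $n$ alone. It would also be useful to identify structured families of constrained QPs on which higher order does reduce the depth.

\appendix

\section{Proofs for Section~\ref{sec:hard}}\label{app:hard}

\subsection{The chain and its optimal solution}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Choose the $B_i$ independently and uniformly. Fix a $d\times r$ matrix $U$ of rank $r$, where $1\leq r\leq D$. The $6r$ columns of $J=[B_1U,\dots,B_6U]$ are independent and uniform. If $J$ has nullity at least $2r$, then some $2r$ columns each lie in the span of their predecessors. This has probability at most $2^{6r}q^{2r(6r-d)}$. There are at most $q^{dr}$ matrices $U$, and
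\[
\sum_{r=1}^D(2^6q^{12r-d})^r\leq\sum_{r\geq1}(64q^{-D})^r<1 .
\]
So we can fix the $B_i$ such that every such $J$ has nullity less than $2r$.

A symmetric matrix of rank $r$ can be written as $M=UM'U^\top$ with $M'$ invertible. Then $\Gamma(M)=J(I_6\otimes M')J^\top$ has rank at least $6r-2r-2r=2r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
(1) The identity $P_\pm^*\one=\one$ is immediate. For fixed $\lambda$ and uniform $a$, the point $u_\lambda$ is uniform and independent of $(z_1,\dots,z_{w-1},y)$. Thus $z^\pm(a,\lambda)$ is uniform on $E^w$. It follows that $\langle P_\pm^*\varphi,\zeta\rangle=\langle\varphi,\delta\rangle$ for all $\varphi$, that is, $P_\pm\zeta=\delta$. The linear map $e\mapsto\sigma^\pm(e,\lambda)$ is onto $\bF^w$, so its fibers have size $q^{27}$. By Jensen's inequality,
\[
\|P_\pm^*\varphi\|^2\leq\bE_{a,\lambda}\sum_e\varphi(z^\pm,\sigma^\pm)^2=q^{27}\|\varphi\|^2 .
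\]

(2) The first two claims are clear. The support of $\chi_i$ has at most $q^i$ elements. If $i$ is the least index with $\chi_i(\sigma)=1$, then $\beta(\sigma)\leq\rho^i/(1-\rho)$. Hence
\[
\|\psi\|^2\leq1+(1-\rho)^{-2}\sum_{i\geq1}(\rho^2q)^i=1+\tfrac{81}{49}\cdot\tfrac{44}{37}<3 .
\]
Since $\rho q=22/9<1/\rho$, we also have $\sum_\sigma|\psi(\sigma)|\leq\sum_{i=0}^w(\rho q)^i\leq5(\rho q)^{w-1}\leq5\rho^{1-w}$.

(3) By the Schwartz--Zippel lemma, a nonzero polynomial of degree at most two vanishes on at most a fraction $2/q$ of $\bF^6$. Thus
\begin{equation}\label{eq:sz}
\Pr_\lambda[g(\lambda)=0]\leq\rho\Pr_\lambda[g(\lambda)\neq0]\qquad\text{if }g\neq0 .
\end{equation}
We claim that, at any $(a,e)$ with $e\neq0$,
\[
P_-^*\delta\leq\rho P_-^*\chi_1,\qquad P_+^*\chi_i\leq\rho P_-^*\chi_{i+1}\quad(1\leq i<w).
\]
The left side of the first inequality vanishes unless all $h_j$ are zero. In that case $g\neq0$, and the inequality is \eqref{eq:sz}. The left side of the second vanishes unless $h_{i+1}=\dots=h_{w-1}=0$ and $\tr g\neq0$. In that case the inequality is again \eqref{eq:sz}. Therefore
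\[
P_-^*\psi\leq-\sum_{i=2}^w\rho^iP_-^*\chi_i\leq-\sum_{i=1}^{w-1}\rho^iP_+^*\chi_i .
\]
The last expression is at most $0$, and it is at most $\rho^w-P_+^*\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
The minimality of $w$ gives $\eta<\rho^{w-1}$. By Lemma~\ref{lem:cert}(2), $Y$ is self-adjoint and $\|Y\|\leq6$. So the Hessian lies between $\eta^2I$ and $(\eta^2+49q^{27})I$.

We check the optimality conditions at $x^*$: the gradient must vanish where $e=0$ and be nonnegative elsewhere. Lemma~\ref{lem:cert}(1) gives $P_-x^*_{t+1}-YP_+x^*_t=-\eta\theta^t\psi$. Hence, for $1\le t<T$,
\[
\nabla_tf(x^*)=\eta^2\theta^t\zeta-\eta\theta^{t-1}P_-^*\psi+\eta\theta^tP_+^*Y\psi+\ell_t\one .
\]
For $t=1$, the second term comes from the term $-\eta\langle\psi,P_-x_1\rangle$ of \eqref{eq:obj}. For $t=T$, the same formula holds without the third term.

Where $e=0$, we have $P_-^*\psi=1$ and $P_+^*Y\psi=\theta+\eta\|\psi\|^2$. So the gradient vanishes there, by the choice of $\ell_t$.

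Now let $e\neq0$ and $t<T$. We have the pointwise bound
\[
Y\psi=(\theta+\eta)\delta-(\theta+2\eta)\beta+\eta\,\beta*\beta\geq-\beta .
\]
Moreover $\ell_t\geq\eta^2\theta^{t-1}$, because $1-\theta^2\geq5\eta$ and $1+\|\psi\|^2\leq4$. Lemma~\ref{lem:cert}(3) yields
\[
\nabla_tf(x^*)\geq\eta\theta^{t-1}(P_+^*\beta-\rho^w)-\eta\theta^tP_+^*\beta+\ell_t\geq\ell_t-\eta^2\theta^{t-1}\geq0 .
\]
For $e\neq0$ and $t=T$, the same lemma gives $\nabla_Tf(x^*)\geq\ell_T>0$. Thus $x^*$ solves $\mathsf{QP}$.

The function $m_1$ is supported on nonzero labels. Subtracting $\ell_Tm_1$ from the gradient therefore preserves the optimality conditions, and the value at $x^*$ is unchanged. So $x^*$ also solves $\mathsf{QP}_1$, with the same value.

Write $f(x)=\frac12\langle x,Qx\rangle+\langle c,x\rangle$. Since $\langle Qx^*+c,x^*\rangle=0$,
\[
0>-\tfrac12\langle x^*,Qx^*\rangle=f^*=\tfrac12\langle c,x^*\rangle=\tfrac12\Big(-\eta\theta+\sum_t\ell_t\theta^t\Big)\geq-\eta/2 .
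\]
Finally, the objective of $\mathsf{QP}_0$ at $x^*$ equals $f^*-\frac{10}{11}\ell_T\theta^T\leq f^*-0.9\,\eta\theta^{2T}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lp}]
For $\mathsf{LP}_0$, take $x_t=\zeta$ for $t<T$ and $x_T=\frac{11}{10}\,\zeta\cdot\mathbb I[y^{(1)}\neq0]$. Since $z^-(a,\lambda)$ is independent of $y$, we have $P_-x_T=\delta$. So $x$ solves \eqref{eq:lp}, and $\|x\|^2=T+1/10\le 2T$.

For $\mathsf{LP}_1$, let $x\geq0$, with the deleted variables set to zero. Let $r_0=P_-x_1-\delta$ and $r_t=P_-x_{t+1}-P_+x_t$ be the residuals. Put $\psi_t=\psi-(T-1-t)\rho^w\one$. Then
\[
\sum_{t=0}^{T-1}\langle\psi_t,r_t\rangle=-\psi_0(0)+\sum_{t=1}^{T-1}\langle P_-^*\psi-P_+^*\psi-\rho^w\one,\,x_t\rangle+\langle P_-^*\psi,x_T\rangle .
\]
The function $P_-^*\psi-P_+^*\psi-\rho^w\one$ equals $-\rho^w$ where $e=0$. It is nonpositive elsewhere, by Lemma~\ref{lem:cert}(3) and $\psi\geq-\beta$. The last inner product is nonpositive because $x_T$ is supported on nonzero labels. So the total is at most $-\psi_0(0)\leq-1/2$. On the other hand, $\|\psi_t\|\leq\sqrt3+T\rho^wq^{w/2}\leq3$. The Cauchy--Schwarz inequality gives $\|r\|\geq1/(6\sqrt T)$.
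\end{proof}

\subsection{Indistinguishability}

We construct label shifts that act as partial isomorphisms and can be extended many times. This is a strategy for the bijective pebble game \cite{hella}, in the manner of \cite{cfi}. Matrix rank plays the role that width plays in \cite{bw}.

Fix $\tau\in\{0,1\}$. A \emph{site} is a pair $(t,z)$ with integer stage $t\leq T+1$ and $z\in E$. A finite set of sites is \emph{small} if, in each stage, its points span a subspace of dimension at most $R$.

\begin{definition}
Let $X$ be a finite set of sites and $1\leq s\leq T$. An \emph{$s$-relation} on $X$ consists of a function $\alpha:X\to\bF$ supported on stages $s,\dots,T$, and symmetric matrices $M_s,\dots,M_{T+1}\in\bF^{d\times d}$, such that
\begin{equation}\label{eq:rel}
\sum_{z:(t,z)\in X}\alpha(t,z)\,zz^\top=M_t-\Gamma(M_{t+1}),\qquad s\leq t\leq T .
\end{equation}
It is \emph{light} if every $M_t$ has rank at most $R$. An assignment $\xi:X\to\bF$ \emph{satisfies} the relation if
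\[
\sum_{(t,z)\in X}\alpha(t,z)\xi(t,z)+\tau\,(M_{T+1})_{11}=0 .
\]
We call $\xi$ \emph{$s$-consistent} if it vanishes on stages below $s$, equals $\tau(z^{(1)})^2$ on stage $T+1$, and satisfies every light $s$-relation on $X$.
\end{definition}

The $s$-relations on $X$ form a vector space. Restrictions of $s$-consistent assignments are $s$-consistent.

\begin{lemma}[Extension]\label{lem:extend}
Let $X\subseteq X'$ with $X'$ small, and let $s'=s-\Delta\geq1$. Every $s$-consistent assignment $\xi$ on $X$ extends to an $s'$-consistent assignment on $X'$.
\end{lemma}

\begin{proof}
We claim that every linear combination of light $s'$-relations on $X'$ has $\rk M_t\leq R$ for all $t\geq s$.

First consider a combination of at most $R+1$ light relations. All its matrices have rank at most $D$. The left side of \eqref{eq:rel} has rank at most $R$, because $X'$ is small. By Lemma~\ref{lem:expand},
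\[
2\rk M_{t+1}\leq\rk\Gamma(M_{t+1})\leq\rk M_t+R .
\]
Thus $\rk M_{t+1}-R\leq\frac12(\rk M_t-R)$. For $t\geq s'+\Delta$, this gives $\rk M_t-R\leq2^{-\Delta}D<1$.

Now suppose that a combination of arbitrarily many light relations has $\rk M_t>R$ for some $t\geq s$. Then some minor of $M_t$ of order $R+1$ is a nonzero function of the coefficients of the combination. It is a polynomial of degree at most $R+1$ in these coefficients. Reduce it so that all individual degrees are below $q$, pick a monomial that remains, and set all variables outside this monomial to zero. The result is a nonzero reduced polynomial, and hence a nonzero function, of at most $R+1$ variables. This contradicts the first case and proves the claim.

Give the new sites in stages below $s'$ and in stage $T+1$ their prescribed values. The light $s'$-relations impose a linear system on the values of the other new sites. This system is solvable provided that $\xi$ satisfies every combination $(\alpha,M)$ of these relations for which $\alpha$ is supported on $X$. By the claim, the part of such a combination in stages at least $s$ is a light $s$-relation on $X$, and $\xi$ satisfies it. The remaining part contributes nothing, because $\xi$ vanishes below stage $s$.
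\end{proof}

\begin{lemma}[Initialization]\label{lem:start}
Let $T\ge\Delta$. The empty assignment is $(T+1-\Delta)$-consistent. If $y\neq0$, $s\geq1$ and $s+\Delta\leq t\leq T-\Delta$, then the assignment $\xi(t,y)=1$ on a single site is $s$-consistent.
\end{lemma}

\begin{proof}
Consider a light relation. At each stage $j$ where $\alpha$ vanishes, we have $M_j=\Gamma(M_{j+1})$, and so $\rk M_j\geq2\rk M_{j+1}$. In both cases $\alpha$ vanishes on the stages $T+1-\Delta,\dots,T$. Since $2^\Delta>R$, this forces $M_{T+1}=0$, which proves the first assertion.

In the second case we obtain $M_j=0$ for all $j>t$, and so $M_t=\alpha(t,y)yy^\top$. Then $R\geq\rk M_s\geq2^\Delta\rk M_t$ forces $\alpha=0$.
\end{proof}

Partition the nodes of our graphs into \emph{blocks}, and attach sites to each block as follows.
\begin{itemize}
\item The variables $x_t(a,\cdot)$ form a block. Its sites are $(t-w+i,z_i)$ for $1\le i<w$, all $(t,u_\lambda)$, and $(t+1,y)$.
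\item The equations $(z,\cdot)$ in group $t$ of \eqref{eq:lp} form a block. Its sites are $(t+1-w+i,z_i)$ for $1\le i\le w$. We call this list the \emph{window $z$ at time $t$}.
\end{itemize}
A variable block of stage $t$ contains the sites of the window $z^+(a,\lambda)$ at time $t$ and of the window $z^-(a,\lambda)$ at time $t-1$. The points of one block span at most seven dimensions in each stage. Hence the sites of any $2k$ blocks form a small set.

\begin{lemma}[Shifts]\label{lem:shift}
Let $(G,G')$ be $(\mathsf{QP}_0,\mathsf{QP}_1)$ or $(\mathsf{LP}_0,\mathsf{LP}_1)$ with $\tau=1$, or $(\mathsf{QP},\mathsf{QP})$ with $\tau=0$. Let $\xi$ be $s$-consistent on the sites of some blocks, with $s\ge1$. Then $\xi$ induces a bijection $i\mapsto i+\xi$ from each of these blocks in $G$ to the same block in $G'$. This bijection depends only on the values of $\xi$ on the sites of that block. Together, the bijections preserve atomic types.
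\end{lemma}

\begin{proof}
Take one of the variable blocks, say $(t,a)$. We first find a linear functional $S$ on symmetric matrices with
\begin{equation}\label{eq:real}
S(u_\lambda u_\lambda^\top)=\xi(t,u_\lambda)\quad\text{for all }\lambda,\qquad S(\Gamma(yy^\top))=\xi(t+1,y).
\end{equation}
The relation with $\alpha(s,z)=1$, $M_s=zz^\top$ and all other terms zero shows that $\xi$ also vanishes on stage $s$. So $S=0$ works if $t<s$.

If $t\geq s$, consider any linear dependence $\sum_z\alpha(t,z)zz^\top+\nu\,\Gamma(yy^\top)=0$, where $z$ ranges over the points $u_\lambda$. Put $M_{t+1}=\nu yy^\top$ and all other $M_j=0$. If $t<T$, also put $\alpha(t+1,y)=\nu$. This is a light relation. Using the prescribed value of $\xi(T+1,y)$ when $t=T$, we get
\[
\sum_z\alpha(t,z)\xi(t,z)+\nu\,\xi(t+1,y)=0 .
\]
So the values in \eqref{eq:real} respect all linear dependences, and $S$ exists.

By \eqref{eq:real}, $g_\xi(\lambda)=\xi(t,u_\lambda)$ is a polynomial of degree at most two. Its coefficient of $\lambda_i^2$ is $S(B_iyy^\top B_i^\top)$, so $\tr g_\xi=\xi(t+1,y)$. Let $e_\xi$ be the label with entries $h_i=\xi(t-w+i,z_i)$ and polynomial $g_\xi$. Shift the variable block by $e\mapsto e+e_\xi$. Shift a constraint block by adding to $\sigma$ the values of $\xi$ on its window. These shifts have the following property:
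\begin{equation}\label{eq:key}
\sigma^\pm(e_\xi,\lambda)\ \text{is the list of values of $\xi$ on the window }z^\pm(a,\lambda).
\end{equation}

We check the edge weights. An entry of $P_\pm$ is a constant times the number of $\lambda$ with $z^\pm(a,\lambda)=z$ and $\sigma^\pm(e,\lambda)=\sigma$. By \eqref{eq:key} it is preserved, and hence so is $A$.

Apart from $\eta^2I$, the Hessian is a sum of terms $x\mapsto P_\circ^*(\omega*P_\diamond x)$. Here $\circ,\diamond\in\{+,-\}$, $\omega$ is a function on $\bF^w$, and both operators refer to windows at the same time. The entry of such a term between $(a,e)$ and $(a',e')$ is a constant times
\[
\sum_{\lambda,\lambda'}\mathbb I\big[z^\circ(a,\lambda)=z^\diamond(a',\lambda')\big]\ \omega\big(\sigma^\circ(e,\lambda)-\sigma^\diamond(e',\lambda')\big).
\]
When the windows agree, the two shifts cancel by \eqref{eq:key}. So $Q$ is preserved.

The node features are constant on blocks, except at the two ends of the chain. The source terms $P_-^*\psi$ and $\delta$ involve only windows at time $0$. Their sites lie in stages at most $1$, where $\xi=0$. At stage $T$ with $\tau=1$, the shift adds $(y^{(1)})^2$ to $\tr g$. It therefore maps the support of $m_0$ in each block onto the support of $m_1$.
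\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wl}]
Take $(G,G')$ and $\tau$ as in Lemma~\ref{lem:shift}. We show by induction on $l$ that
\begin{equation}\label{eq:ind}
h^l_G(\bi)=h^l_{G'}(\bi+\xi)
\end{equation}
whenever $\xi$ is $s$-consistent on the sites of the blocks of $\bi$ and $s\geq1+l\Delta$. The case $l=0$ follows from Lemma~\ref{lem:shift}.

Let $l\geq1$. For each $k$-tuple of blocks, use Lemma~\ref{lem:extend} to choose an $(s-\Delta)$-consistent extension $\xi'$ of $\xi$ to their sites. Map each tuple $\bj$ with entries in these blocks to $\bj+\xi'$. Taken over all tuples of blocks, this is a bijection from the $k$-tuples of $G$ to those of $G'$. It preserves $\operatorname{atp}(\bi\bj)$ by Lemma~\ref{lem:shift}. It preserves $H^{l-1}(\bi\bj)$ by the induction hypothesis, applied to restrictions of $\xi'$. So the multisets in Definition~\ref{def:gnn} coincide, which proves \eqref{eq:ind}.

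(1) By Lemmas~\ref{lem:start} and~\ref{lem:extend}, the sites of each $k$-tuple of blocks have a $(T+1-2\Delta)$-consistent assignment. Since $T+1-2\Delta\geq1+L\Delta$, \eqref{eq:ind} gives a bijection of $k$-tuples that preserves the final states. So the graph-level outputs agree.

(2) Take $\tau=0$. By Lemma~\ref{lem:start}, the assignment $\xi(t+1,y)=1$ is $(1+(L+1)\Delta)$-consistent. Extend it to a $(1+L\Delta)$-consistent assignment on the sites of the block $(t,a)$. The label $e=e_\xi$ is nonzero because $\tr g_\xi=1$. By \eqref{eq:ind}, the constant tuples at $x_t(a,0)$ and $x_t(a,e)$ have the same final state.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

Proposition~\ref{prop:wl} remains valid when the data are rescaled by constants, because the update functions are arbitrary.

\begin{proof}[Proof of Theorem~\ref{thm:qp}]
Let $\kappa_0=10^4\Lambda$ and $\eta=\sqrt{\Lambda/\kappa}$. After division of the objective by $\eta^2$, the problems of Proposition~\ref{prop:opt} lie in $\mathcal Q_\kappa$. Relative errors are unaffected. Let $t_0=(L+2)\Delta$. Since $\theta\geq\exp(-4\eta)$, we have $\theta^{2t_0}/3\geq\epsilon_L$ for large $C$.

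(1) Take $T=t_0$, $G=\mathsf{QP}_0$ and $G'=\mathsf{QP}_1$. By Proposition~\ref{prop:wl}, the network outputs the same number on both. Suppose it has relative error at most $\epsilon<1$ on both. Proposition~\ref{prop:opt} gives
\[
(1-\epsilon)\big(|f^*|+0.9\,\eta\theta^{2T}\big)\leq(1+\epsilon)|f^*| .
\]
As $|f^*|\leq\eta/2$, we get $0.9(1-\epsilon)\theta^{2T}\leq\epsilon$. Hence $\epsilon\geq\theta^{2T}/3$.

(2) Take $T=t_0+\Delta+\lceil1/\eta\rceil$ and $G''=\mathsf{QP}$. Consider a stage $t_0\leq t<T-\Delta$ and a cell with $y\neq0$. The network gives equal outputs to two variables of this block whose optimal values are $\theta^t$ and $0$. They contribute a squared error of at least $\theta^{2t}/2$. At least a fraction $10/11$ of the cells have $y\neq0$, and $\|x^*\|^2\leq1/(1-\theta^2)$. Therefore
\[
\frac{\|F-x^*\|^2}{\|x^*\|^2}\geq\frac5{11}\,\theta^{2t_0}\big(1-\theta^{2/\eta}\big)\geq\frac{\theta^{2t_0}}9\geq\epsilon_L^2 .
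\]

In both cases there are $Tq^{d(w+1)+w+27}$ variables, where $d=O(k^2)$ and $w=O(\log\kappa)$. This is at most $(L+1)\kappa^{Ck^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feas}]
Take $T=(L+2)\Delta$. The matrices of $\mathsf{LP}_0$ and $\mathsf{LP}_1$ have norm at most $\gamma=2q^{27/2}$. Divide $A$ by $\gamma$ and $b$ by $\gamma\sqrt{2T}$. By Proposition~\ref{prop:lp}, the first system then has a solution of norm at most $1$. The second has residual at least $1/(6\sqrt2\,\gamma T)\geq\epsilon$ at every $x\ge0$. Since $w=O(\log T)$, both have size $T^{O(k^2)}$. Proposition~\ref{prop:wl}(1) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For the lower bounds, use the uniform distribution on the relevant pair, or the point mass at $G''$. Note that $\log(1/(3\epsilon))\geq\frac12\log(1/\epsilon)$, and that $\mathcal L_\epsilon$ grows as $\epsilon$ decreases.

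For the upper bounds we use \cite[Theorem 4.4]{bt}. If $f$ is convex with $M$-Lipschitz gradient, then $l$ accelerated projected gradient steps from $x^0$ give a point $x^l\geq0$ with
\[
f(x^l)-f(x^*)\leq\frac{2M\|x^0-x^*\|^2}{(l+1)^2}
\]
for any minimizer $x^*$ of $f$ over $x\geq0$.

On $\mathcal Q_\kappa$, a step consists of one product with $Q$ and continuous coordinatewise operations. It is therefore one message-passing layer of constant width. We have $f(x)-f(x^*)\geq\frac12\|x-x^*\|^2$ for $x\ge0$. So $\lceil4\sqrt\kappa\rceil$ steps halve the distance to $x^*$ and divide the objective gap by four. Start at $x^0=0$, where the distance is $\|\Phi_{\rm sol}\|$ and the gap is $|\Phi_{\rm obj}|$, and run $\lceil\log_2(1/\epsilon)\rceil$ such rounds with restarts. One further layer and a sum readout evaluate $f$.

On $\mathcal L_\epsilon$, run $\lceil4/\epsilon\rceil$ steps from $0$ on $\frac12\|Ax-b\|^2$, using two layers per step. The final residual is at most $\epsilon/2$ for a feasible system and at least $\epsilon$ for an infeasible one. One further layer and a readout distinguish these cases.
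\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Use the Newton--Schulz iteration $X_0=I/\kappa$, $X_{l+1}=2X_l-X_lQX_l$. Each step takes two layers of order two, and $I-X_lQ=(I-Q/\kappa)^{2^l}$. Once $2^l\geq\kappa\log(1/\epsilon)$, the vector $-X_lc$ and the number $-\frac12c^\top X_lc$ have relative error at most $\epsilon$.
\end{proof}

\end{document}
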